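\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\D}{\,\mathrm{d}}

\title{CS4ML without trace inequalities: An elementary proof of the\\
guarantee for Christoffel sampling with arbitrary data}
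\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Adcock, Cardenas
and Dexter on Christoffel sampling with multimodal, vector-valued linear data.
The original proof rests on the matrix Chernoff bound, and through it on Lieb's
concavity theorem. We replace both by one observation: the empirical norm is
accurate in mean square on every random element that has low degree as a
function of the samples. This follows from Pythagoras' theorem and the triangle
inequality. Applying it to the iterates of the power method gives the upper and
lower sampling inequalities together. No trace inequality, matrix exponential,
symmetrization or variance computation is used, and the theorem is obtained in
full.
\end{abstract}

\section{Introduction}

In weighted least-squares regression, a function $f^*$ is evaluated at random
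points $\theta_1,\ldots,\theta_m$, drawn with a density $\nu$, and is
approximated in a model class $\bbF$ by
\[
\hat f\in\operatorname*{argmin}_{f\in\bbF}\ \frac1m\sum_{i=1}^m
\frac{|f^*(\theta_i)-f(\theta_i)|^2}{\nu(\theta_i)} .
\]
If $\bbF$ is an $n$-dimensional space and $\nu$ is proportional to its
Christoffel function, then of the order of $n\log n$ points suffice \cite{CM}.
Adcock, Cardenas and Dexter \cite{ACD} extended this result to objects in a
Hilbert space, several types of linear measurement and nonlinear model classes.
They call their framework \emph{Christoffel Sampling for Machine Learning
(CS4ML)}. The purpose of this paper is to simplify the proof of their main
theorem.

\subsection{Motivations}

The theorem has one difficult step, which is to show that the empirical norm is
equivalent to the true norm on a subspace. In \cite{ACD} this step is a citation
of the matrix Chernoff bound \cite{Tropp12}. The remainder is a union bound and
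two brief computations. A simpler proof must therefore simplify what lies behind
that citation.

The generality of the framework leaves little room for special arguments. One
measurement may have any rank, different measurements may have different laws,
and no single type of measurement need determine the object. The step thus
concerns general sums of independent positive matrices. The usual proofs for such
sums need an inequality that reorders noncommuting factors under a trace. In the
proof below, no product of matrices is ever reordered.

\subsection{Contributions}

We prove the difficult step from three facts. Say that a random vector has
\emph{degree at most $k$} if it is a sum of terms, each depending on at most $k$
samples.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item A vector of low degree changes little when a typical sample is averaged out
(Pythagoras' theorem).
\item Once a sample is averaged out, it measures the vector without bias. Hence
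the empirical norm is nearly unbiased on vectors of low degree (the triangle
inequality).
\item The first $k$ iterates of the power method for the error of the empirical
Gram matrix have degree at most $k$. Hence they decay geometrically in mean
square (the parallelogram law).
\end{enumerate}
Markov's inequality then finishes the step, with $k$ logarithmic in the dimension
and the inverse failure probability. With all details, this takes less than a
page.

The principle of restricting a random matrix to functions of low degree is not
ours. It underlies the recent Fock space methods of \cite{BKNPW,BKM,Heidary}. Our
simplification is item 2, which uses positivity to avoid splitting the matrix
into raising and lowering operators. Appendix~\ref{s:literature} compares the
available proofs and gives further credits.

\section{The framework and main result}

\subsection{Main definitions}\label{ss:defs}

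The setting is that of \cite[\S 2.1]{ACD}. Let $\bbX$ be a real or complex
separable Hilbert space and $\bbX_0\subseteq\bbX$ a normed subspace. There are
$C\geq1$ types of measurement. Type $c$ is described by a measure space
$(D_c,\mathcal A_c,\rho_c)$, a semi-inner product space $\bbY_c$ and bounded
linear operators $L_c(\theta):\bbX_0\to\bbY_c$, $\theta\in D_c$.

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
The functions $\theta\mapsto\nm{L_c(\theta)f}_{\bbY_c}$ are measurable, and there
are $0<\alpha\leq\beta<\infty$ with
\[
\alpha\nm{f}_{\bbX}^2\ \leq\ \nm{f}_\rho^2:=\sum_{c=1}^C\int_{D_c}
\nm{L_c(\theta)f}_{\bbY_c}^2\D\rho_c(\theta)\ \leq\ \beta\nm{f}_{\bbX}^2,
\qquad\forall f\in\bbX_0 .
\]
\end{assumption}

Fix a model class $\bbF\subseteq\bbX_0$ and write
$\bbF-\bbF=\{f-g:f,g\in\bbF\}$.

\begin{definition}[Christoffel sampling \cite{ACD}]
The \emph{generalized Christoffel functions} of $\bbF-\bbF$ and their masses are
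\[
K_c(\theta)=\sup_{0\neq f\in\bbF-\bbF}
\frac{\nm{L_c(\theta)f}_{\bbY_c}^2}{\nm{f}_{\bbX}^2},
\qquad \kappa_c=\int_{D_c}K_c\D\rho_c .
\]
\emph{Christoffel sampling} is defined when each $K_c$ is integrable and
$\kappa_c>0$. It draws independent points $\Theta_{ic}$, $i=1,\ldots,m_c$,
$c=1,\ldots,C$, where $\Theta_{ic}$ has density $\nu_c=K_c/\kappa_c$ with respect
to $\rho_c$.
\end{definition}

The points determine the \emph{empirical seminorm}
\[
\nm{f}_\Theta^2=\sum_{c=1}^C\sum_{i=1}^{m_c}
\frac{\nm{L_c(\Theta_{ic})f}_{\bbY_c}^2}{m_c\,\nu_c(\Theta_{ic})},
\qquad f\in\bbX_0 .
\]
Taking the expectation gives the integrals in Assumption~\ref{ass:nondeg},
restricted to the sets $\{K_c>0\}$. For $f\in\bbF-\bbF$ the integrands vanish off
these sets. Therefore
\begin{equation}\label{eq:mean}
\bbE\nm{f}_\Theta^2\leq\nm{f}_\rho^2,\quad\forall f\in\bbX_0,
\qquad\text{with equality if }f\in\bbF-\bbF .
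\end{equation}
Given the data $L_c(\Theta_{ic})f^*$ of an unknown $f^*\in\bbX_0$, the
least-squares estimator and its truncation are
\begin{equation}\label{eq:LS}
\hat f\in\operatorname*{argmin}_{f\in\bbF}\nm{f^*-f}_\Theta,
\qquad \check f=\frac{\hat f}{\max\{1,\nm{\hat f}_{\bbX}\}} .
\end{equation}
Here $\hat f$ is any measurable choice of minimizer.

\subsection{Summary of the main result}

The following is the theorem of \cite[\S 2.2]{ACD}. The constants that are
implicit there in the symbols $\asymp$ and $\lesssim$ are written out.

\begin{theorem}[Adcock, Cardenas and Dexter]\label{t:main}
There is a universal constant $A$ with the following property. In the setting of
\S\ref{ss:defs}, let $\bbF-\bbF=\bbF_1\cup\cdots\cup\bbF_d$, where each $\bbF_j$
is a subspace of dimension at most $n$. Let $0<\delta<1$ and $B\geq A$, and use
Christoffel sampling with
\begin{equation}\label{eq:mc}
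A\,\alpha^{-1}\kappa_c\log(2nd/\delta)\ \leq\ m_c\ \leq\
B\,\alpha^{-1}\kappa_c\log(2nd/\delta),\qquad c=1,\ldots,C .
\end{equation}
\begin{itemize}
\item[(i)] With probability at least $1-\delta$, empirical nondegeneracy holds:
\begin{equation}\label{eq:emp}
\tfrac12\alpha\nm{f}_{\bbX}^2\leq\nm{f}_\Theta^2\leq\tfrac32\beta\nm{f}_{\bbX}^2,
\qquad\forall f\in\bbF-\bbF .
\end{equation}
\item[(ii)] If $f^*\in\bbX_0$ and $\nm{f^*}_{\bbX}\leq1$, then
\begin{equation}\label{eq:err}
\bbE\nm{f^*-\check f}_{\bbX}^2\leq
(2+16\beta/\alpha)\inf_{f\in\bbF}\nm{f^*-f}_{\bbX}^2+4\delta .
\end{equation}
\item[(iii)] The total $m=m_1+\cdots+m_C$ satisfies
$m\leq B\,(\beta/\alpha)\,nd\,\log(2nd/\delta)$.
\end{itemize}
\end{theorem}

The statement in \cite{ACD} does not specify $A$, and we take $A=600$ to keep the
arithmetic trivial. The proof in \cite{ACD} gives $A\approx34.6$.
Remark~\ref{r:constant} shows that a few more lines of our argument give $A=29$,
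so nothing is lost even in the constant.

\section{Theoretical analysis}

We now state the ingredients of Theorem~\ref{t:main}. All of them are proved in
Appendix~\ref{s:proofs}.

\subsection{Sample complexity}\label{ss:complexity}

Let $\bbV$ be an inner product space of dimension at most $n$. Let
$X_1,\ldots,X_m$ be independent random positive semidefinite operators on $\bbV$
such that
\begin{equation}\label{eq:model}
\nm{X_i}_{\op}\leq R\ \text{ almost surely},\qquad
\bbE S=I,\quad\text{where }S=X_1+\cdots+X_m .
\end{equation}
In the application, $\bbV$ is one of the $\bbF_j$ and $S$ is its empirical Gram
operator. Let $\bbH$ be the Hilbert space of square-integrable $\bbV$-valued
functions of $(X_1,\ldots,X_m)$. Inner products and norms without a subscript are
those of $\bbH$, so that $\ip{u}{w}=\bbE\ip{u}{w}_{\bbV}$. The operators $X_i$
and $S$ act on $\bbH$ pointwise, and they are bounded and self-adjoint there.

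\begin{definition}[Degree]
For an integer $k\geq0$, let $\bbH_k$ be the linear span of those functions in
$\bbH$ that depend on at most $k$ of the variables $X_1,\ldots,X_m$.
\end{definition}

For a constant vector $u$ we have $\ip{u}{Su}=\nm{u}^2$. The key lemma says that
this remains nearly true when $u$ is chosen after seeing the samples, provided
its degree is small compared with $1/R$.

\begin{lemma}[Vectors of low degree are measured accurately]\label{l:key}
If \eqref{eq:model} holds, then
\[
\bigl|\ip{u}{Su}^{1/2}-\nm{u}\bigr|\leq2\sqrt{Rk}\,\nm{u},
\qquad\forall u\in\bbH_k .
\]
\end{lemma}

The lemma does not involve the dimension. The dimension enters only because the
power method has to be started from each vector of a basis.

\begin{corollary}[Two-sided sampling inequality]\label{c:conc}
Suppose that \eqref{eq:model} holds, $0<\epsilon\leq1$, and $k\geq1$ is an
integer with $Rk\leq\epsilon^2/100$. Then
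$\bbP(\nm{S-I}_{\op}>\epsilon)\leq n4^{-k}$.
\end{corollary}

\subsection{Christoffel sampling}

The densities $\nu_c$ are chosen precisely so that \eqref{eq:model} holds with
$R=\max_c\kappa_c/(\alpha m_c)$. The total number of samples is therefore
governed by the sum of the masses $\kappa_c$.

\begin{lemma}[Total mass]\label{l:mass}
If the span of $\bbF-\bbF$ has dimension $N<\infty$, then
$\kappa_1+\cdots+\kappa_C\leq\beta N$.
\end{lemma}

\subsection{Generalization error bound}

The last ingredient is the standard passage from stability to accuracy
\cite{ACD,CDL,CM}.

\begin{lemma}[Expected error]\label{l:error}
If \eqref{eq:emp} holds with probability at least $1-\delta$, then
\eqref{eq:err} holds for every $f^*\in\bbX_0$ with $\nm{f^*}_{\bbX}\leq1$.
\end{lemma}

\section{Conclusions, limitations and future work}

The guarantee for Christoffel sampling follows from elementary Hilbert space
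geometry and Markov's inequality. The gain is in part (i). Our proofs of parts
(ii) and (iii) are condensed versions of those in \cite{ACD}.
Corollary~\ref{c:conc} is, as a statement, a known consequence of the matrix
Chernoff bound, and only its proof is at issue here.

We have not restated the variants for subspace coverings and noisy data in
\cite[\S 4]{ACD}. They use matrix concentration only on one subspace at a time,
where Corollary~\ref{c:conc} can be substituted at the cost of a constant factor.
Finally, Lemma~\ref{l:key} depends on the independence of the samples. It would
be interesting to find a notion of degree suited to the adaptive scheme of
\cite[\S 3.3]{ACD}.

\appendix

\section{Further literature and discussion}\label{s:literature}

\subsection{Classical proofs of matrix concentration}

Any proof of a Chernoff-type bound for matrices yields a proof of
Theorem~\ref{t:main}. The relevant comparison is therefore with all such proofs,
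and not only with the one cited in \cite{ACD}. The table lists what the standard
ones need.

\begin{center}
\small
\begin{tabular}{@{}p{0.23\textwidth}p{0.33\textwidth}p{0.37\textwidth}@{}}
\toprule
Proof & Matrix inequality used & Other steps\\
\midrule
Tropp \cite{Tropp12}, as in \cite{ACD} &
Lieb's concavity theorem; operator monotonicity of the logarithm &
matrix Laplace transform, optimized for each tail\\[3pt]
Ahlswede--Winter \cite{AW}, Oliveira \cite{Oliveira} &
Golden--Thompson inequality &
matrix Laplace transform; induction on the summands\\[3pt]
Rudelson \cite{Rudelson}, Tropp \cite{Tropp15} &
noncommutative Khintchine inequality, or a GM--AM trace inequality &
symmetrization; bound for the random variance; passage to a tail bound\\[3pt]
Mackey et al.\ \cite{MJCFT} &
generalized Klein inequality; mean value trace inequality &
exchangeable pair; conditional variance; differential or moment inequality\\[3pt]
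This paper & none &
Pythagoras; triangle inequality; parallelogram law; Markov\\
\bottomrule
\end{tabular}
\end{center}

The most elementary of the earlier proofs are \cite{MJCFT,Tropp15}. Both compare
a function of the sum with the same function of a perturbed sum, by expanding in
the eigenbases of two noncommuting matrices. Our proof makes no such comparison.
The only probabilistic information it uses about a power of $S-I$ is its degree.

\subsection{Relation to Fock space methods}

The closest earlier work represents a random matrix as a deterministic operator
on a graded space, and uses the fact that a moment of low order involves only low
grades. Heidary \cite{Heidary} does this for the Gram error of a sparse sketch.
That proof couples the sketch to independent three-point variables, writes
multiplication in a basis of orthogonal polynomials, and bounds the bands that
raise, preserve and lower the grade. Basu, Kothari and Midha \cite{BKM} use Fock
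spaces for the SYK model. Bandeira et al.\ \cite{BKNPW} develop a general method
of this kind and use it to strengthen the noncommutative Khintchine inequality.
We have not compared our argument with the full texts of \cite{BKNPW,BKM}, and we
claim no priority for applying the principle to independent sums.

In Lemma~\ref{l:key} there is no polynomial basis, there are no bands, and the
laws of the summands are arbitrary. This is possible because each positive
summand defines a seminorm, which can be compared directly with the seminorm
defined by its mean.

\subsection{Other related work}

Inequality \eqref{eq:influence} below is the standard bound of total influence by
degree. It comes from the Hoeffding, or Efron--Stein, decomposition
\cite{ES,Hoeffding}; see \cite[Chpt.~8]{OD}. The idea that insensitivity to single
samples prevents overfitting is that of algorithmic stability \cite{BE}. The
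splitting in Remark~\ref{r:constant} parallels the proof of Voiculescu's
inequality for free sums \cite{JPX,Voi}. The authors of \cite{ACD} later treated
more general model classes \cite{ACD2}, using Dudley's inequality, Maurey's lemma
and Talagrand's theorem.

\section{Proofs of the theoretical results}\label{s:proofs}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Let $E_i$ be the operator on $\bbH$ that averages over $X_i$ and keeps the other
variables fixed. By independence, the $E_i$ are commuting orthogonal projections.
Hence $u\in\bbH_k$ is the sum of the mutually orthogonal vectors
\[
u_J=\prod_{i\in J}(I-E_i)\prod_{i\notin J}E_i\;u,
\qquad J\subseteq\{1,\ldots,m\},
\]
and $u-E_iu=\sum_{J\ni i}u_J$. If $|J|>k$ then $u_J=0$, since a function of at
most $k$ variables is annihilated by $I-E_i$ for some $i\in J$. By Pythagoras'
theorem,
\begin{equation}\label{eq:influence}
\sum_{i=1}^m\nm{u-E_iu}^2=\sum_J|J|\,\nm{u_J}^2\leq k\nm{u}^2 .
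\end{equation}

Now consider the seminorms
\[
p_i(w)=\ip{w}{X_iw}^{1/2},\qquad q_i(w)=\ip{w}{(\bbE X_i)w}^{1/2},
\qquad w\in\bbH .
\]
Both are at most $\sqrt R\,\nm{w}$. They agree at $w=E_iu$, because this vector
is independent of $X_i$. By the triangle inequality,
\[
|p_i(u)-q_i(u)|\leq p_i(u-E_iu)+q_i(u-E_iu)\leq2\sqrt R\,\nm{u-E_iu} .
\]
So, by \eqref{eq:influence}, the vectors $(p_i(u))_{i=1}^m$ and
$(q_i(u))_{i=1}^m$ are within Euclidean distance $2\sqrt{Rk}\,\nm{u}$ of each
other. Their lengths are $\ip{u}{Su}^{1/2}$ and $\nm{u}$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:conc}]
Let $Z=(2/\epsilon)(S-I)$. We have $2\sqrt{Rk}\leq\epsilon/5$ and
$|(1\pm\epsilon/5)^2-1|\leq\epsilon/2$, so Lemma~\ref{l:key} gives
$|\ip{v}{Zv}|\leq\nm{v}^2$ for all $v\in\bbH_k$.

Let $u\in\bbH_{k-1}$ and $w=Zu$. Then $w\in\bbH_k$, since each term of $Z$
involves at most one variable. As $Z$ is self-adjoint,
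\begin{equation}\label{eq:polar}
\begin{split}
4\nm{w}^2&=\ip{w+u}{Z(w+u)}-\ip{w-u}{Z(w-u)}\\
&\leq\nm{w+u}^2+\nm{w-u}^2=2\nm{w}^2+2\nm{u}^2 .
\end{split}
\end{equation}
Thus $\nm{Zu}\leq\nm{u}$. For a constant unit vector $e\in\bbV$, we apply this to
$u=e,Ze,\ldots,Z^{k-1}e$ and obtain $\nm{Z^ke}\leq1$. Summing over an orthonormal
basis $(e_l)$ of $\bbV$ gives
\[
\bbE\nm{Z}_{\op}^{2k}=\bbE\nm{Z^k}_{\op}^2
\leq\sum_l\bbE\nm{Z^ke_l}_{\bbV}^2\leq n .
\]
By Markov's inequality, $\bbP(\nm{Z}_{\op}>2)\leq n4^{-k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:mass}]
Let $g_1,\ldots,g_N$ be an $\bbX$-orthonormal basis of the span. By the
Cauchy--Schwarz inequality,
$K_c(\theta)\leq\sum_l\nm{L_c(\theta)g_l}_{\bbY_c}^2$. Integrating and summing
over $c$ gives $\sum_c\kappa_c\leq\sum_l\nm{g_l}_\rho^2\leq\beta N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:error}]
Fix $f\in\bbF$. Since $\hat f$ is a minimizer,
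$\nm{\hat f-f}_\Theta\leq2\nm{f^*-f}_\Theta$. The truncation in \eqref{eq:LS} is
the projection onto the unit ball of $\bbX$, so it does not increase the distance
to $f^*$. When \eqref{eq:emp} holds, we therefore have
\[
\nm{f^*-\check f}_{\bbX}^2\leq2\nm{f^*-f}_{\bbX}^2+2\nm{\hat f-f}_{\bbX}^2
\leq2\nm{f^*-f}_{\bbX}^2+\frac{16}{\alpha}\nm{f^*-f}_\Theta^2 .
\]
When it fails, $\nm{f^*-\check f}_{\bbX}^2\leq4$. By \eqref{eq:mean},
$\bbE\nm{f^*-f}_\Theta^2\leq\beta\nm{f^*-f}_{\bbX}^2$. Taking the expectation and
then the infimum over $f$ gives \eqref{eq:err}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $A=600$ and $k=\lfloor\log_2(2nd/\delta)\rfloor\geq1$. Then \eqref{eq:mc}
gives $\alpha m_c/\kappa_c\geq400k$ for every $c$.

Fix $j$ and let $\bbV$ be $\bbF_j$ with the norm $\nm{\cdot}_\rho$, which comes
from an inner product. Define independent positive semidefinite operators
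$X_{ic}$ on $\bbV$ by the equality in
\[
\ip{f}{X_{ic}f}_{\bbV}
=\frac{\nm{L_c(\Theta_{ic})f}_{\bbY_c}^2}{m_c\,\nu_c(\Theta_{ic})}
\leq\frac{\kappa_c}{m_c}\nm{f}_{\bbX}^2
\leq\frac{\kappa_c}{\alpha m_c}\nm{f}_\rho^2 .
\]
The inequalities follow from the definition of $K_c$ and
Assumption~\ref{ass:nondeg}. The sum $S$ of the $X_{ic}$ satisfies
$\ip{f}{Sf}_{\bbV}=\nm{f}_\Theta^2$, so $\bbE S=I$ by \eqref{eq:mean}.
Corollary~\ref{c:conc}, with $R=1/(400k)$ and $\epsilon=1/2$, shows that
\[
\tfrac12\nm{f}_\rho^2\leq\nm{f}_\Theta^2\leq\tfrac32\nm{f}_\rho^2,
\qquad\forall f\in\bbF_j,
\]
except with probability $n4^{-k}\leq n2^{-k}\leq\delta/d$. A union bound over $j$
and Assumption~\ref{ass:nondeg} give (i). Lemma~\ref{l:error} then gives (ii).
The span of $\bbF-\bbF$ has dimension at most $nd$, so summing the upper bounds in
\eqref{eq:mc} and using Lemma~\ref{l:mass} gives (iii).
\end{proof}

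The proof of the theorem is now complete. The next two remarks are optional
refinements.

\begin{remark}[One may take $A=29$]\label{r:constant}
In the proof of Lemma~\ref{l:key}, write $a=E_iu$ and $b=u-a$. Then
$\ip{a}{(\bbE X_i)b}=0$, and so $p_i(a)=q_i(a)\leq q_i(u)$. It follows that
\[
|p_i(u)^2-q_i(u)^2|
=\bigl|2\operatorname{Re}\ip{a}{X_ib}+p_i(b)^2-q_i(b)^2\bigr|
\leq2\sqrt R\,q_i(u)\nm{b}+R\nm{b}^2 .
\]
Summing over $i$, and using Cauchy--Schwarz and \eqref{eq:influence}, we get
\[
|\ip{u}{(S-I)u}|\leq(2\sqrt{Rl}+Rl)\nm{u}^2,\qquad\forall u\in\bbH_l,\ l\geq0 .
\]
Let $t=\log_2(2nd/\delta)$ and $k=\lfloor t\rfloor$. If $A=29>20/\log2$, we may
take $R=1/(20t)$. Then $2\sqrt{Rl}+Rl\leq\frac12\sqrt{l/t}$ for $1\leq l\leq k$.
Put $W=2(S-I)$. The computation \eqref{eq:polar}, with $Z=\sqrt{t/l}\,W$, gives
$\nm{Wu}^2\leq(l/t)\nm{u}^2$ for $u\in\bbH_{l-1}$. Iterating as before,
\[
\bbP(\nm{S-I}_{\op}>1/2)\leq\bbE\nm{W}_{\op}^{2k}\leq n\,k!/t^k
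\leq n2^{1-t}=\delta/d .
\]
The last inequality uses $(k-1)!\leq(k/2)^{k-1}$ and
$(t/k)^k\geq1+t-k\geq2^{t-k}$. For comparison, the constant in the proof of
\cite{ACD} is $(\frac54\log\frac54-\frac14)^{-1}\approx34.6$.
\end{remark}

\begin{remark}[The factor $nd$ in front of the logarithm in (iii) can be replaced
by $n\sqrt{2d}$]
With $N$ as in Lemma~\ref{l:mass}, choose affinely independent
$f_0,\ldots,f_N\in\bbF$. For fixed $j$, call two of these points equivalent if
their difference lies in $\bbF_j$. If the classes have sizes $r_s+1$, then
$\bbF_j$ contains $\sum_sr_s$ linearly independent differences, so
$\sum_sr_s\leq n$. The number of equivalent pairs is therefore
$\sum_sr_s(r_s+1)/2\leq n(n+1)/2$. Every pair is equivalent for some $j$. Hence
$N(N+1)\leq d\,n(n+1)$, which gives $N\leq n\sqrt{2d}$.
\end{remark}

\end{document}
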